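# One score for all performance metrics: competing with linear classifiers when the rare class is arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step approach to generalized performance metrics, in which a real-valued function is learned and a threshold is then tuned. Surrogate regret bounds for this approach are informative only when the class probability is estimated well, and their constants grow as positives become rare. We prove a guarantee that needs no model of the class probability. Suppose that the negative class, or the marginal distribution, is an unknown mixture of $m$ log-concave distributions in $\mathbb R^d$. The components need not be separated or well conditioned, and the positive class is otherwise arbitrary. For fixed $m$ and $\varepsilon$, a polynomial-time algorithm learns a single function from $d^{O(1)}\tau^{-1-\varepsilon}$ examples. For all misclassification costs at once, its thresholds attain at most $1+\varepsilon$ times the risk of the best linear classifier, plus $\tau$. This gives an approximation scheme for every linear-fractional metric, and for its micro- and macro-averages. In particular, the best linear F-measure is matched within $\varepsilon$ from $d^{O(1)}P^{-1-\varepsilon}$ examples, where $P$ is the fraction of positives.

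## 1 Introduction

When one class is rare, classifiers are judged by metrics such as the F-measure, the Jaccard coefficient or the AM measure. The usual way to optimize them has two steps: learn a real-valued function $f$, then tune a threshold on $f$ for the metric at hand. Kotłowski and Dembczyński (2015) justified this for all linear-fractional metrics. They bounded the regret of the tuned classifier by a multiple of the square root of the regret of $f$ under a strongly proper composite loss. One function thus serves every metric.

Their analysis identifies two difficulties that it leaves open. First, the bound says little when the model cannot express the class probability, which they suspect happens on their benchmark data. Second, its constant is of order $1/P$, where $P=\Pr(y=1)$.

The procedure itself can fail in this regime. Let $x$ be standard Gaussian, and let $y=1$ exactly when $|x_1|>t$. By symmetry, the affine minimizer of the logistic risk is constant, so no threshold gives an F-measure above $2P$. Yet the linear classifier $\operatorname{sgn}(x_1-t)$ has F-measure $2/3$.

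We therefore ask whether one can efficiently learn a single function whose thresholds compete with the best linear classifier for each metric, however rare and irregular the positives are. Some assumption is needed, since without one even accuracy is believed to be inapproximable (Daniely, 2016). We show that an assumption on the background class alone is enough: it should be a mixture of a bounded number of log-concave distributions. The same assumption on the marginal distribution also suffices.

The central step is a *multiplicative* bound on the cost-sensitive risk, uniform over all costs. When it is transferred to a linear-fractional metric, the factor $1/P$ cancels from the main term. To obtain the bound, we partition the space into few convex cells, independently of the costs. In each cell, every linear classifier is either hardly better than a constant, or errs so often that polynomial hinge loss minimization matches it up to a factor $1+O(\varepsilon)$.

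Our aim is to establish what is possible in polynomial time. The exponent of $d$ depends on $m$ and $\varepsilon$ through a compactness argument, and we do not estimate it. We make no claim of practicality and report no experiments.

### 1.1 Related work

Consistency of threshold tuning was studied by Koyejo et al. (2014), among others. The reduction from linear-fractional metrics to cost-sensitive classification is due to Puthiya Parambath et al. (2014) and Kotłowski and Dembczyński (2015). Mao et al. (2025) give consistency bounds relative to a hypothesis class, but such bounds contain approximation terms that need not vanish for linear models. Omnipredictors (Gopalan et al., 2022; Gibbs and Tibshirani, 2025) also serve many costs with one function. Their guarantees are additive, and they rely on a learning oracle for the comparison class.

Efficient agnostic learning of linear classifiers has mostly been studied for accuracy. Polynomial regression (Kalai et al., 2008) achieves a small additive error under a log-concave marginal. For the F-measure that error must be of order $\varepsilon P$, so the degree grows with $1/P$. Constant approximation factors were obtained by Awasthi et al. (2017) for halfspaces through the origin, and by Diakonikolas, Kane and Stewart (2018) for general halfspaces under the Gaussian distribution. Zheng (2026) extended this to all log-concave marginals; see also Diakonikolas, Kane and Ma (2026).

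The published approximation schemes that we know of concern accuracy under spherical or Gaussian marginals (Daniely, 2015; Diakonikolas, Kane, Kontonis et al., 2021; arXiv:2612.46328). Daniely asked for an extension to other distributions. Our result covers arbitrary mixtures of boundedly many log-concave distributions, allows one class to be unrestricted, and holds for all costs. Even for Gaussians, statistical query algorithms need an exponent of $d$ that grows with $1/\varepsilon$ (Diakonikolas, Kane, Pittas and Zarifis, 2021).

The proof uses the recently established Kannan–Lovász–Simonovits (KLS) inequality (Bizeul et al., 2026; see also Balasubramanian and Kasiviswanathan, 2026). Other borrowed techniques are credited where they appear.

### 1.2 Outline

Section 2 fixes the setting. Section 3 states the results, and Section 4 proves the main lemma. Section 5 treats multilabel classification, and Section 6 concludes.

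## 2 Problem setting

### 2.1 Binary classification

Examples $(x,y)\in\mathbb R^d\times\{-1,1\}$ are drawn independently, with $d\ge2$ and $0<P<1$. For a classifier $h$ and a cost $\alpha\in[0,1]$, put
$$\mathrm{FP}(h)=\Pr(h(x)=1,\,y=-1),\qquad \mathrm{FN}(h)=\Pr(h(x)=-1,\,y=1),$$
$$\mathrm{Risk}_\alpha(h)=\alpha\,\mathrm{FP}(h)+(1-\alpha)\,\mathrm{FN}(h).$$
We write $\mathrm{Risk}_\alpha(h;R)$ when only errors with $x\in R$ are counted. A classifier $g$ is *linear* if it is constant or $\{g=1\}$ is an affine halfspace. A function $f$ and a threshold $\theta$ define $h_{f,\theta}=\operatorname{sgn}(f-\theta)$.

A *linear-fractional metric* has the form
$$\Psi(\mathrm{FP},\mathrm{FN})=\frac{a_0+a_1\mathrm{FP}+a_2\mathrm{FN}}{b_0+b_1\mathrm{FP}+b_2\mathrm{FN}}.$$
We assume that on $[0,1-P]\times[0,P]$ it is non-increasing in both arguments and its denominator is at least $\gamma>0$. Let $\Psi_{\rm lin}$ be the supremum of $\Psi(g)$ over linear $g$.

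We use the standard relative deviation bound (Li et al., 2001). For a family of events of VC dimension $V$, a sample of size $O\big((V\log\frac1{\varepsilon\tau}+\log\frac1\delta)/(\varepsilon\tau)\big)$ ensures, with probability $1-\delta$, that every event $E$ in the family satisfies
$$|\widehat{\Pr}(E)-\Pr(E)|\le\varepsilon\Pr(E)+\tau.\tag{1}$$

### 2.2 Mixtures of log-concave distributions

A distribution is *log-concave* if it has a density whose logarithm is concave. Conditioning on a convex set preserves this property. We assume one of the following, and the learner is told which.

- **(N)** The law of $x$ given $y=-1$ is a mixture of at most $m$ log-concave distributions.
- **(M)** The law of $x$ is such a mixture.

The components and their weights are unknown and unrestricted. Under (N) the positive class is arbitrary, and under (M) the class probability is arbitrary. Set $\lambda=\Pr(x\in\cdot,\,y=-1)$ under (N), and $\lambda=\Pr(x\in\cdot)$ under (M). In both cases $\lambda=\lambda_1+\dots+\lambda_m$ for finite log-concave measures $\lambda_i$, some possibly zero.

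Let $x$ be log-concave with covariance $\Sigma$, and write $\|p\|=(\mathbb E\,p^2)^{1/2}$. We need three known facts, in which $C_0\ge1$ is universal and $C_k$ depends only on $k$.

- **(L1)** For nonzero affine $Z$ and $t>0$, we have $\Pr(|Z|\ge t\|Z\|)\le e^{1-t}$ and $\Pr(|Z|\le t\|Z\|)\le C_0t$ (Lovász and Vempala, 2007; Carbery and Wright, 2001).
- **(L2)** For polynomials $p$ of degree at most $k$, we have $\mathbb E\,p^4\le C_k\|p\|^4$ (Carbery and Wright, 2001).
- **(L3)** For all polynomials $p$, we have $\operatorname{Var}p\le C_0\,\mathbb E[\nabla p^\top\Sigma\nabla p]$. This is the KLS inequality (Bizeul et al., 2026, Theorem 1.1) after an affine change of variables.

Throughout, $m$ and $\varepsilon\in(0,1/10]$ are fixed. A *constant* may depend on them and on other fixed parameters, but never on $d$, $\tau$, $\delta$ or the distribution. The letter $c$ denotes such a constant and may change between occurrences. From here on, $O(\cdot)$ hides only universal factors.

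We identify a finite sample with its empirical distribution. We work with real arithmetic, and treat linear programs and eigenvalue problems as exactly solvable at polynomial cost.

## 3 Main result

Everything follows from a bound on the cost-sensitive risk.

**Lemma 1.** *There are a constant $c=c(m,\varepsilon)$ and an algorithm with the following property under (N) or (M). Given $\tau,\delta\in(0,1/2)$, it draws $n\le d^c\tau^{-1-\varepsilon}\log(2/\delta)$ examples, runs in time polynomial in $n$, and outputs a function $f$. With probability at least $1-\delta$, for all $\alpha\in[0,1]$ and all linear $g$,*
$$\mathrm{Risk}_\alpha(h_{f,\theta_\alpha})\le(1+\varepsilon)\,\mathrm{Risk}_\alpha(g)+\tau.\tag{2}$$
*The threshold $\theta_\alpha$ depends only on $\alpha$, $\varepsilon$ and $\tau$. The function $f$ takes $O(\varepsilon^{-1}\log(1/\tau))$ values.*

The proof occupies Section 4. The function $f$ cannot be linear in general, since already on the real line the best linear classifiers for two costs may point in opposite directions. Our main theorem transfers (2) to performance metrics.

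**Theorem 2.** *Suppose that $f$ satisfies (2). For every linear-fractional metric $\Psi$, the threshold $\theta_f^*=\arg\max_\theta\Psi(h_{f,\theta})$ satisfies*
$$\Psi_{\rm lin}-\Psi(h_{f,\theta_f^*})\le\varepsilon\,\frac{b_0}{\gamma}\big(\Psi(0,0)-\Psi_{\rm lin}\big)+C\tau,\tag{3}$$
*where $C=\big(\Psi_{\rm lin}(b_1+b_2)-a_1-a_2\big)/\gamma$.*

*Proof.* Fix a linear $g$, and put $w_i=\Psi(g)b_i-a_i$ for $i=1,2$. Monotonicity of $\Psi$ gives $w_1,w_2\ge0$. Let $D$ be the denominator of $\Psi$ at $(\mathrm{FP},\mathrm{FN})$. As in Kotłowski and Dembczyński (2015),
$$D\,\big(\Psi(g)-\Psi(\mathrm{FP},\mathrm{FN})\big)=w_1(\mathrm{FP}-\mathrm{FP}(g))+w_2(\mathrm{FN}-\mathrm{FN}(g)).\tag{4}$$
If $w_1+w_2=0$, the metric is constant. Otherwise take $\alpha=w_1/(w_1+w_2)$. By (2) and (4),
$$\Psi(g)-\Psi(h_{f,\theta_\alpha})\le\frac{\varepsilon\,(w_1\mathrm{FP}(g)+w_2\mathrm{FN}(g))+(w_1+w_2)\tau}{\gamma}.$$
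Evaluating (4) at $(0,0)$ gives $w_1\mathrm{FP}(g)+w_2\mathrm{FN}(g)=b_0(\Psi(0,0)-\Psi(g))$. Substitute this, replace $\theta_\alpha$ by $\theta_f^*$, and let $\Psi(g)\to\Psi_{\rm lin}$. ∎

| metric | $b_0/\gamma$ | $C$ |
|---|---|---|
| Accuracy | $1$ | $2$ |
| F-measure | $2$ | $2/P$ |
| Jaccard coefficient | $1$ | at most $2/P$ |
| AM measure | $1$ | $1/(2P(1-P))$ |

*Table 1: The constants in (3). In every row, $\Psi(0,0)=1$.*

Table 1 shows why the multiplicative bound matters. The parameter $\varepsilon$ controls the exponent of $d$, and its coefficient does not depend on $P$. Class imbalance affects only $\tau$, whose price in examples is almost linear.

If thresholds may be randomized, $f$ competes with linear classifiers on both kinds of error at once. This covers Neyman–Pearson classification, and monotone metrics that are not linear-fractional.

**Theorem 3.** *Suppose that $f$ satisfies (2). For every linear $g$, some random choice between two thresholds of $f$ has*
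$$\mathrm{FP}\le(1+\varepsilon)\mathrm{FP}(g)+\tau\qquad\text{and}\qquad\mathrm{FN}\le(1+\varepsilon)\mathrm{FN}(g)+\tau.$$

*Proof.* Take the convex hull of the finitely many points $(\mathrm{FP}(h_{f,\theta}),\mathrm{FN}(h_{f,\theta}))$, and add the nonnegative quadrant. If this set missed the pair of right-hand sides, a separating line with normal $(\alpha,1-\alpha)$ would contradict (2). Every point of the set is coordinatewise at least some point on an edge of the hull. ∎

In practice the threshold is tuned on a validation sample. For the F-measure this preserves the almost linear dependence on $1/P$.

**Theorem 4.** *Suppose that $f$ comes from Lemma 1 and satisfies (2), with $\tau\le\varepsilon P$. Let $\widehat\theta$ maximize the empirical F-measure on a validation sample of size $O\big(\frac1{\varepsilon\tau}\log\frac1{\varepsilon\tau\delta}\big)$. With probability at least $1-\delta$,*
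$$1-F(h_{f,\widehat\theta})\le(1+O(\varepsilon))(1-F_{\rm lin})+O(\tau/P).$$

*Proof.* We have $1-F(h)=\Pr(h(x)\ne y)/(P+\Pr(h(x)=1))$. Apply (1) to the thresholds of $f$. The denominator is estimated within a factor $1\pm3\varepsilon$. The numerator is estimated within a factor $1\pm\varepsilon$ and an additive $\tau$. So the empirical and true values of $1-F$ agree within a factor $1+O(\varepsilon)$ and an additive $O(\tau/P)$. Compare $\widehat\theta$ with $\theta_f^*$ and use Theorem 2. ∎

Taking $\tau=\varepsilon P$ and rescaling $\varepsilon$, we get $F\ge F_{\rm lin}-\varepsilon$ from $d^cP^{-1-\varepsilon}\log(2/\delta)$ examples. Order $1/P$ examples are necessary, since with fewer the learner may see no positive at all.

## 4 Proof of Lemma 1

The main obstacle is a halfspace that contains many positives and almost no negatives. An additive approximation cannot compete with it, so the learner has to zoom in on it. Propositions 5–8 find a useful cut whenever such a halfspace exists. Proposition 9 bounds the number of cuts, and Proposition 10 learns within the resulting cells. Finally, we merge the classifiers for different costs into one function.

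### 4.1 Listing singular directions

Call a real random variable $W$:

- *$(A,k)$-light* if $\mathbb E|W|^j\le(Aj)^j$ for $j=1,\dots,k$;
- *$(A,\xi)$-singular* if $\Pr(W>A)\le\xi$, or if some interval of length $\xi$ has probability at least $1/A$.

We first show that a singular variable has no part that behaves like independent Gaussian noise.

**Proposition 5.** *For all $A,s>0$ there are $k\ge3$ and $\xi>0$ with the following property. Let $U$ and $W$ be $(A,k)$-light, and let $W$ be $(A,\xi)$-singular. Suppose that the joint cumulants $\kappa(U,W,\dots,W)$ and $\kappa(U,U,W,\dots,W)$ of orders $3,\dots,k$ have absolute value at most $\xi$. Then $|\operatorname{Cov}(U,W)|\le s$.*

*Proof.* Otherwise there are counterexamples with $k\to\infty$ and $\xi\to0$. The moment bounds give a subsequence that converges weakly and in all moments. The limit $(U,W)$ has finite exponential moments near zero, all the listed cumulants vanish, and $b=\operatorname{Cov}(U,W)\ne0$. Moreover, either $W\le A$ almost surely or $W$ has an atom.

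Center $U$, and put $v=\operatorname{Var}U$ and $M(z)=\mathbb E e^{zW}$. The first two $u$-derivatives of $\log\mathbb E e^{uU+zW}$ at $u=0$ are $bz$ and $v$. Hence, near $z=0$,
$$\mathbb E[Ue^{zW}]=bz\,M(z),\qquad \mathbb E[U^2e^{zW}]=(v+b^2z^2)M(z).\tag{5}$$
By analytic continuation, (5) holds on the imaginary axis. Thus $|v-b^2t^2|\,|M(it)|\le v$ for real $t$. The characteristic function of $W$ therefore tends to zero, and $W$ has no atom.

So $W\le A$, and (5) extends to all real $z\ge0$. Under the law reweighted by $e^{zW}/M(z)$, it gives $\mathbb E_zU=bz$ and $\operatorname{Var}_zU=v$. Differentiating the mean gives $\operatorname{Cov}_z(U,W)=b$. By Cauchy–Schwarz,
$$\tfrac{d}{dz}\mathbb E_zW=\operatorname{Var}_zW\ge b^2/v.$$
Then $\mathbb E_zW\to\infty$, which contradicts $W\le A$. ∎

The next result makes this algorithmic. It uses random tensor contractions, as in Ma et al. (2016). Related bounds on cumulants appear in Bizeul et al. (2026).

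**Proposition 6.** *For all $A\ge1$ and $r>0$ there are $k$ and $\xi>0$ such that, for every constant $B$, a randomized polynomial-time algorithm does the following. Its input is a finite sample $T\subset\mathbb R^d$ such that $\operatorname{Cov}(T)\succeq I/A$, the variable $v\cdot x$ is $(A,k)$-light for all unit $v$, and*
$$\operatorname{Var}_Tp\le B\,\mathbb E_T|\nabla p|^2\quad\text{for all polynomials } p \text{ of degree at most }k.\tag{6}$$
*It outputs at most $d^c$ vectors. For each unit $w$ such that $w\cdot x$ is $(A,\xi)$-singular under $T$, with probability at least $1/2$ some output is within distance $r$ of $w$.*

Note that $k$ and $\xi$ do not depend on $B$.

*Proof.* Take $k$ and $\xi$ from Proposition 5 with $s=r/(2A)$. A *flattening* of a tensor is a matrix obtained by dividing its indices into two nonempty groups. Let $\|Y\|_*$ be the largest operator norm of a flattening of $Y$.

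*Step 1: the cumulant tensors have bounded flattenings.* Let $\Lambda(u)=\log\mathbb E_Te^{u\cdot x}$ and $\kappa_j=\nabla^j\Lambda(0)$. Define the tensor-valued polynomials $\mathcal A_i(x)=\nabla_u^i\,e^{u\cdot x-\Lambda(u)}|_{u=0}$. For $i\ge1$ they have mean zero. For a symmetric tensor $Y$,
$$\partial_{x_l}\langle Y,\mathcal A_i\rangle=i\,\langle Y(e_l),\mathcal A_{i-1}\rangle,$$
where $Y(v)$ denotes contraction of one index with $v$. By (6) and induction,
$$\mathbb E_T\langle Y,\mathcal A_i\rangle^2\le B^i(i!)^2\|Y\|_F^2\qquad(i\le k).$$
So the matrix $G_{il}=\mathbb E_T[\mathcal A_i\mathcal A_l^\top]/(i!\,l!)$ has operator norm at most $B^{(i+l)/2}$ for $i,l\le k$. Multiplying the generating functions and taking expectations gives
$$\Lambda(u+v)-\Lambda(u)-\Lambda(v)=\log\Big(1+\sum_{i,l\ge1}(u^{\otimes i})^\top G_{il}\,v^{\otimes l}\Big).$$

Compare the terms of degree $i$ in $u$ and $l$ in $v$. The $(i,l)$ flattening of $\kappa_{i+l}$ is a fixed linear combination of Kronecker products of the matrices $G_{i'l'}$, projected orthogonally onto symmetric tensors on both sides. Hence $\|\kappa_j\|_*\le B_1$ for $3\le j\le k$, with $B_1$ constant.

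*Step 2: random contraction.* Let $Y$ have order between $3$ and $k$. For unit $w$ we have $\|Y(w)\|_*\le\|Y\|_*$. For a standard Gaussian vector $g$,
$$\mathbb E\|Y(g)\|_*\le c\sqrt{\log d}\,\|Y\|_*.\tag{7}$$
Indeed, a flattening of $Y(g)$ is a matrix $\sum_lg_lY_l$ of some size $n_1\times n_2$. Its expected norm is at most $\sqrt{2v\log(n_1+n_2)}$, where $v$ is the larger of $\|\sum_lY_lY_l^\top\|$ and $\|\sum_lY_l^\top Y_l\|$ (Tropp, 2015, Theorem 4.1.1). Both are squared norms of flattenings of $Y$. Summing over the at most $2^k$ flattenings gives (7).

For vectors $z_1,\dots,z_{k-2}$, put
$$\widetilde M_j=\kappa_j(z_1,\dots,z_{j-2},\cdot,\cdot),\qquad M_j=\kappa_j(w,\dots,w,\cdot,\cdot).$$
Let $E$ be the event that $\|\widetilde M_j-M_j\|\le\xi/3$ for all $3\le j\le k$.

Suppose first that $z_l=w+g_l/L$, with independent standard Gaussians $g_l$. Expand $\widetilde M_j$ multilinearly and apply (7) to each Gaussian factor. If $L$ is a large constant times $\sqrt{\log d}$, Markov's inequality gives $\Pr(E)\ge1/2$.

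The algorithm instead draws $z_l=g_l/L$. The likelihood ratio of the first law to the second has second moment $e^{(k-2)L^2}$. By Cauchy–Schwarz, $E$ still has probability at least $e^{-kL^2}/4\ge d^{-c}$.

*Step 3: a small subspace.* Let $V$ be the span of the eigenvectors of $\widetilde M_3,\dots,\widetilde M_k$ whose eigenvalues exceed $2\xi/3$ in absolute value. Step 1 gives $\|M_j\|_F\le B_1$. On $E$, Weyl's inequality therefore gives $\dim V\le9kB_1^2/\xi^2$. Also, $|M_ju|\le\xi$ for every unit $u\perp V$.

For $U=u\cdot x$ and $W=w\cdot x$, the cumulants in Proposition 5 are $w^\top M_ju$ and $u^\top M_ju$. Thus $|u^\top\Sigma w|\le s$ for all such $u$, where $\Sigma=\operatorname{Cov}(T)$. So $\Sigma w$ is within $s$ of $V$, and $w$ is within $As=r/2$ of $\Sigma^{-1}V$.

Whenever $\dim V$ obeys the bound above, the algorithm outputs an $r/2$-net of the unit ball of $\Sigma^{-1}V$. It repeats the experiment $d^c$ times. ∎

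### 4.2 Cleaning a sample from a mixture

A mixture need not satisfy (6), so we extract subsamples that do. We use a version of the multifilter (Diakonikolas, Kane and Kongsgaard, 2020; Diakonikolas, Kane, Lee et al., 2023), driven by violations of (L3). Poincaré inequalities were used in robust estimation by Kothari et al. (2018).

An *$\omega$-mixture* is a distribution $\mu_0=\sum_{i\ge1}\pi_i\mu_i$ with at most $m$ log-concave components and all $\pi_i\ge\omega$. Distances between distributions are in total variation.

**Proposition 7.** *For every $\omega\in(0,1]$ there is $A\ge1$ such that, for all $k\ge2$ and $\sigma>0$, there are constants $\beta,B>0$ and a polynomial-time algorithm with the following property. It receives $n\ge d^c$ examples from a distribution within $\beta$ of an $\omega$-mixture $\mu_0$. With constant probability it outputs subsamples $T_i$, one for each component, with union $\bar T$, for which the following holds. In coordinates where $\bar T$ has mean zero and identity covariance, for every $W=v\cdot x$ with $|v|=1$ and every interval $I$:*

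- *(a) $|\bar T|\ge(1-\sigma)n$ and $|T_i|\ge\omega n/4$;*
- *(b) $|\bar T(W\in I)-\mu_0(W\in I)|\le\sigma$ and $T_i(W\in I)\ge\frac\omega2(\mu_i(W\in I)-\sigma)$;*
- *(c) $\operatorname{Var}_{\mu_0}W\ge1/16$, $\ \mathbb E_{\mu_i}W^2\le A^2$, and $\operatorname{Var}_{\mu_i}W\le A\operatorname{Var}_{T_i}W$;*
- *(d) $W$ is $(A,k)$-light under $\bar T$ and under each $T_i$;*
- *(e) each $T_i$ satisfies (6).*

*Proof.* We may assume that $\sigma$ is small in terms of $k$. The constant $\beta$ is chosen last.

*Step 1: a regular sample.* Couple the input $S$ with a sample $S^0$ from $\mu_0$, so that each point differs with probability at most $\beta$. Let $S_i$ be the part of $S^0$ drawn from $\mu_i$. With probability at least $1/2$, all of the following hold:

- at most $2\beta n$ points differ, and $|S_i|/n\in[\pi_i/2,2\pi_i]$;
- the frequencies of all events $\{v\cdot x\in I\}$ in $S^0$ and in each $S_i$ are accurate to $\sigma/2$;
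- $\frac12\mathbb E_{\mu_i}q^2\le\mathbb E_{S_i}q^2\le2\mathbb E_{\mu_i}q^2$ for all polynomials $q$ of degree at most $2k$.

For the last claim, write the empirical Gram matrix in a $\mu_i$-orthonormal basis. By (L2), each of its polynomially many entries has variance at most $c/n$, so Chebyshev's inequality applies.

Say that $T\subseteq S$ *retains* $i$ if it contains all but a fraction $\sigma/2$ of $S_i$. Then $|T|\ge\omega n/4$. If $\deg p\le k$, we have $\mathbb E_{S_i}p^4\le8C_k(\mathbb E_{S_i}p^2)^2$. By Cauchy–Schwarz, the missing points carry at most half of $\sum_{S_i}p^2$. Hence
$$\mathbb E_{\mu_i}p^2\le(8/\omega)\,\mathbb E_Tp^2.\tag{8}$$
In particular, $\operatorname{Cov}(\mu_i)\preceq(8/\omega)\operatorname{Cov}(T)$.

Put $\mathcal E_T(p)=\mathbb E_T[\nabla p^\top\operatorname{Cov}(T)\nabla p]$. By (L3) and (8), $\operatorname{Var}_{\mu_i}p\le C_0(8/\omega)^2\mathcal E_T(p)$. So $\mathcal E_T$ vanishes only on constants. Moreover, for a constant $B_0$,
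$$\mathcal E_T(p)=1\quad\Longrightarrow\quad\mathbb E_{S_i}(p-\bar p)^4\le B_0,\qquad\text{where }\bar p=\mathbb E_{\mu_i}p.\tag{9}$$

*Step 2: the filter.* Let $D$ be a large constant, and start with $T=S$. Maximize $\operatorname{Var}_Tp$ subject to $\deg p\le k$ and $\mathcal E_T(p)=1$. This is an eigenvalue problem, and we abort if it is degenerate. If the maximum is at most $17D^2$, return $T$. Otherwise make one of two moves and repeat.

1. Suppose that no interval of length $2D$ contains more than a fraction $1-\omega/8$ of the values of $p$ on $T$. Pick a random $x_0\in T$, and delete all points with $|p(x)-p(x_0)|>D$.
2. Otherwise let $z$ be the center of such an interval. Choose $t\ge4D$ with $T(|p-z|\ge t)>t^{-3}$, and delete all points with $|p-z|\ge t$.

Such a $t$ exists, since otherwise $\mathbb E_T(p-z)^2\le16D^2+\int_{4D}^\infty2t^{-2}dt\le17D^2$. Every move deletes at least one point.

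Suppose that $T$ retains $i$ before a move. Call a point of $S_i$ *typical* if $|p-\bar p|\le D/2$. By (9), at most a fraction $16B_0/D^4$ of $S_i$ is atypical. So typical points form at least a fraction $\omega/4$ of $T$.

Move 1 deletes at least a fraction $\omega/8$ of $T$. With probability at least $\omega/4$ the point $x_0$ is typical, and then no typical point is deleted.

In move 2 the interval contains a typical value, so $|z-\bar p|\le3D/2\le t/2$. By (9), at most a fraction $16B_0/t^4$ of $S_i$ is deleted.

In both cases, provided that $x_0$ is typical, the deleted fraction of $S_i$ is at most $128B_0/(\omega D)$ times the deleted fraction of $T$. While $|T|\ge\omega n/4$, the latter fractions sum to at most $4/\omega$. Including the initial discrepancy, the total loss from $S_i$ is at most
$$4\beta/\omega+512B_0/(\omega^2D)\le\sigma/2$$
for large $D$ and small $\beta$. By induction, $T$ retains $i$ throughout.

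Move 1 occurs at most $32/\omega^2$ times, so all the points $x_0$ are typical with constant probability. We guess the number of components and run the filter that many times. With constant probability, the $i$-th output $T_i$ retains $i$ for every $i$. This gives (a) and (b).

*Step 3: moments.* For $\varphi\ge0$ we have $\mathbb E_{T_i}\varphi\le(4/\omega)\mathbb E_{\bar T}\varphi$. In the stated coordinates, the stopping rule therefore gives (e) with $B=68D^2/\omega$. Inequality (8) gives the last two claims of (c), with $\mathbb E_{\mu_i}W^2\le32/\omega^2$.

Apply (6) to $W^j$ for $j\le k$, and use $(\mathbb EW^j)^2\le\mathbb EW^2\,\mathbb EW^{2j-2}$. This yields
$$\mathbb E_{T_i}W^{2j}\le(4/\omega+Bj^2)\,\mathbb E_{T_i}W^{2j-2}.$$
So $\mathbb E_{\bar T}W^{2k}$ is bounded by a constant independent of $\beta$.

The points outside $S^0$ form at most a fraction $4\beta$ of $\bar T$. For small $\beta$, Cauchy–Schwarz shows that they contribute at most $1/2$ to $\mathbb E_{\bar T}|W|^j$ for each $j\le k$. They also contribute at most $1/2$ to $\mathbb E_{\bar T}(W-\mathbb E_{\mu_0}W)^2$. Consequently,
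$$\mathbb E_{\bar T}|W|^j\le\tfrac12+2\big(2\max_i\mathbb E_{\mu_i}W^{2j}\big)^{1/2},\qquad1\le\tfrac12+8\operatorname{Var}_{\mu_0}W.$$
The second inequality completes (c). By (L1), $\mathbb E_{\mu_i}W^{2j}\le e\,(2j)!\,(32/\omega^2)^j$. So the first gives (d), with $A$ depending only on $\omega$. ∎

### 4.3 Three subroutines

Define
$$\chi=\frac{\varepsilon}{8(m+2)},\qquad Q(p)=(\chi p/2)^{1/\chi},\qquad K(\omega)=\big(8mC_0\,6^{1/\chi}/\omega\big)^2.$$
Fix a power of two $t_0\ge32/\varepsilon$ such that $e^{1-t/(8mC_0)}\le Q(t^{-3})$ for all $t\ge t_0$. Let $\mathcal T$ be the set of powers of two in $[t_0,2t_0d]$.

**Proposition 8.** *For every $\omega\in(0,1]$ there is $\xi_0>0$, and for every $\sigma>0$ there are $\beta=\beta(\omega,\sigma)>0$ and $k$, with the following property. Let $\mu$ be within $\beta$ of an $\omega$-mixture $\mu_0$. Call $\mu_0$ homogeneous if $\operatorname{Var}_{\mu_i}Z\ge\xi_0\operatorname{Var}_{\mu_0}Z$ for all $i$ and all affine $Z$. Given $n\ge d^c$ examples from each distribution involved, each of the following can be done in polynomial time with constant success probability.*

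*(i) If $\mu_0$ is not homogeneous, list at most $d^c$ affine functions, one of which satisfies*
$$\mu(|Z|\le1)\ge\omega/2,\qquad\mu(|Z|\ge K(\omega))\ge\omega/2.$$

*(ii) Suppose that $\mu_0$ is homogeneous, $\nu$ is any distribution, and some halfspace $H$ has $\mu(H)\le\beta$ and $\nu(H)\ge\varepsilon$. List at most $d^c$ affine functions, one of which satisfies either*
$$\mu(|Z|\le1)\ge1/2\quad\text{and}\quad\nu(Z\ge t)\ge2t^{-3}\ \text{ for some }t\in\mathcal T,\tag{10}$$
*or*
$$\nu(Z\ge0)\ge\varepsilon/2\quad\text{and}\quad\mu(Z\ge0)\le Q(\varepsilon/4)/2.\tag{11}$$

*(iii) If $\mu_0$ is homogeneous, select a subsample $\bar T$ of size at least $(1-\sigma)n$ with the following property. Every halfspace $H$ has a polynomial $p$ of degree at most $k$ such that $p\ge\mathbf 1_H$ everywhere and $\mathbb E_{\bar T}[p-\mathbf 1_H]\le\sigma$.*

*Proof.* Take $A=A(\omega)$ from Proposition 7. Each part below asks for a large $k$ and a small accuracy $\sigma'$ in that proposition. These demands do not involve $B$, so we fix $k$ and $\sigma'$ first, and then $B$ and $\beta$. Run the algorithm of Proposition 7 and work in its coordinates.

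*Part (i).* Put $r=1/(96C_0K(\omega))$. Take $\xi$ from Proposition 6, with parameter $\max(A/r^2,4/\omega)$ and accuracy $r/(2A)$. Choose $\xi_0$ so that $4A\sqrt{\xi_0}\le\min(\xi,r)$.

By assumption, some $i$ and some unit $w$ have $\operatorname{Var}_{\mu_i}(w\cdot x)\le\xi_0A^2$. We claim that we can list a vector $v$ with
$$1/2\le|v|\le2,\qquad\operatorname{Var}_{\mu_i}(v\cdot x)\le r^2.$$
If the least eigenvalue of $\operatorname{Cov}(T_i)$ is at most $r^2/A$, its eigenvector works by (c).

Otherwise Proposition 6 applies to $T_i$. By Chebyshev's inequality and (b), $w\cdot x$ lies in some interval of length $4A\sqrt{\xi_0}$ with $T_i$-probability at least $\omega/4$. So it is singular, and we obtain $v$ within $r/(2A)$ of $w$. The standard deviation of $v\cdot x$ under $\mu_i$ is at most $r/4+r/2$. The claim follows by trying every $i$.

List $Z=(v\cdot x-z)/(3r)$ for all $z$ in an $r$-grid of $[-2A,2A]$. For the grid point nearest to $\mathbb E_{\mu_i}v\cdot x$, Chebyshev's inequality gives $\mu_i(|Z|\le1)\ge3/4$. By (c), some component $\mu_j$ has $\|Z\|\ge1/(24r)$. By (L1), $\mu_j(|Z|\ge K(\omega))\ge3/4$. Both events have $\mu$-probability at least $3\omega/4-\beta\ge\omega/2$.

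In the remaining parts, homogeneity, (c) and (L1) give
$$\operatorname{Cov}(T_i)\succeq\frac{\xi_0}{16A}I,\qquad\mu_0(z\le w\cdot x\le z+l)\le\frac{2C_0\,l}{\sqrt{\xi_0}}\tag{12}$$
for all unit $w$, all $z$ and all $l>0$.

*Part (ii).* For each unit $v$, the function $Z_v=v\cdot x/(2A)$ satisfies the first condition of (10), by (c). Take $t_1\in\mathcal T\cap[t_0\sqrt d,2t_0\sqrt d)$, and let $G=\{\|x\|_\infty<2At_1\}$. Estimate the matrix $\mathbb E_\nu[xx^\top\mathbf 1_G]/(2A)^2$ within operator norm $1$. Let $v_0$ be a top eigenvector of the estimate.

List $\pm Z_v$ for $v=v_0$ and for the coordinate vectors. Suppose that none of these satisfies (10). Then $\nu(G^c)\le4dt_1^{-3}\le\varepsilon/4$. Since $|Z_{v_0}|<2t_0d$ on $G$,
$$\mathbb E_\nu[Z_{v_0}^2\mathbf 1_G]\le t_0^2+\sum_{t\in\mathcal T}(2t)^2\cdot4t^{-3}\le t_0^2+1.$$
Hence $\mathbb E_\nu[(v\cdot x)^2\mathbf 1_G]\le M|v|^2$ for all $v$, where $M=8A^2t_0^2$.

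Write the closure of $H$ as $\{w\cdot x\ge z\}$ with $|w|=1$. Since $\nu(H\cap G)\ge3\varepsilon/4$, we have $z\le\sqrt{2M/\varepsilon}$. Since $\mu_0(H)\le2\beta$, we have $z\ge-2A$.

Let $r$ be a small constant. Apply Proposition 6 to $T_1$ with accuracy $r^2$ and parameter
$$A'=\max\big(A,\ \sqrt{2M/\varepsilon},\ 16A/\xi_0\big).$$
By (a) and (b), $T_1(w\cdot x>A')\le(4/\omega)(2\beta+\sigma')$. So $w\cdot x$ is singular when $\beta$ and $\sigma'$ are small, and we obtain $v$ with $|v-w|\le r^2$.

List $Z=v\cdot x-z'$ for all $z'$ in an $r$-grid of $[-4A',A']$. One of these has $z'\in[z-2r,z-r]$. Bounding the event $|(v-w)\cdot x|>r$ by Chebyshev's inequality, and using (12), we get
$$\nu(Z\ge0)\ge\tfrac{3\varepsilon}4-Mr^2,\qquad\mu(Z\ge0)\le3\beta+\frac{6C_0r}{\sqrt{\xi_0}}+A^2r^2.$$
This gives (11) for small $r$ and $\beta$.

*Part (iii).* Let $W=w\cdot x$, with $w$ and $z$ describing $H$ as above. Fix small constants $r$ and $s$. By (d), $\bar T(|W|\ge A/s)\le s$.

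Consider the constant $1$ and the ramps that rise from $0$ to $1$ between consecutive points of an $r/2$-grid of $[-A/s-r,\,A/s+r]$. This is a fixed finite family. For every $z$, it contains a function $\psi\ge\mathbf 1_{[z,\infty)}$ with
$$\mathbb E_{\bar T}\psi(W)\le\bar T(W\ge z-r)+s.$$

Bernstein's theorem states that bounded continuous functions are uniform limits of polynomials in the weight $e^{-b|u|}$, for any $b>0$ (see Lubinsky, 2007). So some polynomial $p_0$ satisfies $|p_0(u)-\psi(u)|\le s\cosh(u/(8A))$ on $\mathbb R$.

Let $q$ be a Taylor polynomial of $\cosh(u/(8A))$ of large degree. Then $|p_0-\psi|\le2sq$ everywhere. Outside a compact set this holds because one Taylor term dominates $|p_0|+1$, and on that set it holds by uniform convergence.

Put $p=p_0+2sq$, so that $\psi\le p\le\psi+4sq$. As the family is finite, one constant $k$ bounds all the degrees. By (d), $\mathbb E_{\bar T}q(W)\le\sum_{j\ge0}(e/8)^j\le2$. With (b) and (12),
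$$\mathbb E_{\bar T}[p(W)-\mathbf 1_H]\le2C_0r/\sqrt{\xi_0}+\sigma'+9s\le\sigma.\qquad∎$$

The mixtures we meet may have arbitrarily small weights. A pigeonhole argument handles this. For a given $\sigma$, define
$$\omega_0=1/m,\qquad\omega_{l+1}=\min\{\omega_l/2,\ \beta(\omega_l,\sigma)/(2m)\},\qquad\Omega_\sigma=\{\omega_0,\dots,\omega_m\}.$$
One of the $m+1$ intervals $[\omega_{l+1},\omega_l)$ contains none of the weights. The weights below that interval sum to at most $\beta(\omega_l,\sigma)/2$, and we drop them. Put $\beta_\sigma=\frac12\min_{\omega\in\Omega_\sigma}\beta(\omega,\sigma)$. We have shown:

**(G)** Every distribution within $\beta_\sigma$ of a mixture of at most $m$ log-concave distributions is within $\beta(\omega,\sigma)$ of an $\omega$-mixture, for some $\omega\in\Omega_\sigma$.

Set $\rho=\beta_1/2$ and $\Omega=\Omega_1\cup\Omega_{\varepsilon\rho}$.

### 4.4 The partition

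For a convex cell $R$ and a label $s$, let $e_s(R)=\Pr(x\in R,\,y=s)$. Let $\nu_s$ be the law of $x$ given $x\in R$ and $y=s$. Let $\lambda_R$ be the normalized restriction of $\lambda$ to $R$.

**Proposition 9.** *There is a constant $c_1$ with the following property. Given $\zeta\in(0,1/2)$ and $d^c\zeta^{-1-\varepsilon/4}\log(2/\delta)$ examples, a polynomial-time algorithm outputs, with probability $1-\delta$, a partition into at most $N=d^{c_1}\zeta^{-\varepsilon/8}$ convex cells. Each cell $R$ either has $\min_se_s(R)\le2\zeta$, or has $\min_se_s(R)\ge\zeta$ and satisfies both of the following.*

- ***(F1)*** *Every linear $g$ either misclassifies at least a fraction $1-\varepsilon$ of one class in $R$, or errs in $R$ on mass at least $\rho\lambda(R)$. Under (N), only false positives are counted in the second alternative.*
- ***(F2)*** *For some $\omega\in\Omega_{\varepsilon\rho}$, the law $\lambda_R$ is within $\beta(\omega,\varepsilon\rho)$ of a homogeneous $\omega$-mixture.*

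*Proof.* We allow three kinds of cuts of a cell, each given by an affine function $Z$.

1. For some $\omega\in\Omega$, both $\lambda_R(|Z|\le1)$ and $\lambda_R(|Z|\ge K(\omega))$ are at least $\omega/8$. Cut $R$ into three cells at $Z=\pm\sqrt{K(\omega)}$.
2. For some $t\in\mathcal T$ and some label $s$, we have $\lambda_R(|Z|\le1)\ge1/8$ and $\nu_s(Z\ge t)\ge t^{-3}$. Cut off $\{Z\ge t\}$.
3. For some label $s$, we have $\nu_s(Z\ge0)\ge\varepsilon/4$ and $\nu_{-s}(Z\ge0)\le Q(\varepsilon/4)$. Cut off $\{Z\ge0\}$.

*The algorithm.* Start with $\mathbb R^d$, and examine each cell using fresh examples. First estimate $\min_se_s(R)$, so as to stop only if it is at most $2\zeta$ and continue only if it is at least $\zeta$.

Next, run subroutines (i) and (ii) with $(\mu,\nu)=(\nu_s,\nu_{-s})$, for both labels $s$ and all $\omega\in\Omega_1$. Also run (i) with $\mu=\lambda_R$, for all $\omega\in\Omega_{\varepsilon\rho}$. Repeat each run $c\log(N/\delta)$ times, and abort any run that exceeds its time bound or meets a singular matrix.

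Test the listed functions on a further sample. All probabilities in conditions 1–3 are compared with numbers of size at least $d^{-c}$. We can therefore accept only valid cuts, while accepting every cut whose conditions hold with a factor $2$ to spare. Make an accepted cut if there is one, and otherwise stop.

One examination needs $d^c\zeta^{-1}\log(N/\delta)$ examples to fail with probability at most $\delta/N$. Assume from now on that none fails.

*Final cells.* Consider a cell with $\min_se_s(R)\ge\zeta$ in which no cut is accepted. If (F2) failed, then by (G) subroutine (i) would supply a cut of the first kind.

Suppose that $g$ violates (F1). Under (N), put $s=-1$. Under (M), let $s$ be the majority label in $R$. Put $\mu=\nu_s$, $\nu=\nu_{-s}$ and $H=\{g=-s\}$. Then
$$\nu(H)>\varepsilon,\qquad\mu(H)\le2\rho=\beta_1,\qquad\mu\le2\lambda_R.$$

Under (N), $\mu$ is a mixture of at most $m$ log-concave distributions. Under (M), the events $\{y=s\}$ and $\{g=s\}$ differ with conditional probability less than $\rho$ in $R$. So $\mu$ is within $2\rho$ of $\lambda_R(\cdot\mid g=s)$, which is such a mixture.

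By (G), subroutine (i) or (ii) applies. Since $\lambda_R\ge\mu/2$, it supplies a cut with a factor $2$ to spare. This is a contradiction.

*The number of cells.* We use a potential in the spirit of Kearns and Mansour (1999), with a small exponent and an extra factor for each hidden component:
$$\Phi(R)=\Big(e_1(R)\,e_{-1}(R)\prod_{i=1}^m\max\{\lambda_i(R),\zeta'\}\Big)^{\chi}.$$
Here $\zeta'=d^{-c}\zeta$ for a large constant $c$. No factor increases on passing to a subcell.

If $\lambda_R(E)\ge u$, then some $i$ has $\lambda_i(E\cap R)\ge u\lambda(R)/m$. For this $i$ we have $\lambda_i(R)\ge u\zeta/m$, and the normalized restriction of $\lambda_i$ to $R$ gives $E$ probability at least $u/m$. Below, $u$ is a constant and we claim only reductions by factors of at least $d^{-c}$. So $\zeta'$ can be chosen small enough that the truncation never interferes.

Consider a cut of the first kind, and put $u_0=\omega/(8m)$ and $K=K(\omega)$. By (L1), one restricted component has $\|Z\|\le C_0/u_0$. It gives $\{|Z|\ge\sqrt K\}$ probability at most $C_0^2/(u_0^2K)\le6^{-1/\chi}$. Another has $\|Z\|\ge K\sqrt{u_0}$. It gives $\{|Z|\le\sqrt K\}$ probability at most $C_0/\sqrt{Ku_0}\le6^{-1/\chi}$. So each of the three new cells has potential at most $\Phi(R)/6$.

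Consider a cut of the second kind, and put $p=t^{-3}$. One restricted component has $\|Z\|\le8mC_0$. By (L1) and the choice of $t_0$, it gives $\{Z\ge t\}$ probability at most $Q(p)$. The other new cell loses at least a fraction $p$ of $e_s$. The two potentials sum to at most
$$\big(Q(p)^\chi+(1-p)^\chi\big)\Phi(R)\le(1-\chi p/2)\,\Phi(R).$$
For the third kind, the same bound holds with $p=\varepsilon/4$, using the factor $e_{-s}$ in place of a component.

Every cell that is cut has $\Phi(R)\ge(\zeta')^{(m+2)\chi}=(\zeta')^{\varepsilon/8}$. So each cut lowers the total potential by at least $d^{-c}\zeta^{\varepsilon/8}$. The initial potential is at most $1$. Hence at most $N$ cells are ever examined, for a suitable $c_1$. ∎

### 4.5 Learning in the cells

We now use polynomial regression with threshold selection (Kalai et al., 2008), in a one-sided form (Kanade and Thaler, 2014). Because the approximating polynomial dominates the halfspace everywhere, nothing is required of the positives.

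**Proposition 10.** *Let $R$ be a cell from Proposition 9, and let $\alpha\in[0,1]$. From $d^c\zeta^{-1-\varepsilon/8}\log(2/\delta)$ examples, one can find in polynomial time a classifier $h$ such that, with probability $1-\delta$, for all linear $g$,*
$$\mathrm{Risk}_\alpha(h;R)\le(1+O(\varepsilon))\,\mathrm{Risk}_\alpha(g;R)+O(\zeta).$$

*Proof.* If $\min_se_s(R)\le2\zeta$, some constant classifier has risk at most $2\zeta$ on $R$. If $g$ satisfies the first alternative of (F1), some constant classifier has risk at most $\mathrm{Risk}_\alpha(g;R)/(1-\varepsilon)$. It remains to compete with the second alternative.

Under (M), we exchange the labels if necessary so that $\alpha\le1/2$. Under either assumption, the second alternative then gives
$$\alpha\rho\,\lambda(R)\le\mathrm{Risk}_\alpha(g;R).\tag{13}$$

Draw $n=d^c\zeta^{-1-\varepsilon/8}$ examples. Let $S$ consist of those in $R$, keeping only negatives under (N). This is a sample from $\lambda_R$, and with high probability $n\lambda(R)/2\le|S|\le2n\lambda(R)$.

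Guess the value $\omega$ in (F2). Apply subroutine (iii) with $\sigma=\varepsilon\rho$ to obtain $\bar T\subseteq S$. By linear programming, minimize the weighted hinge loss
$$(1-\alpha)\sum_{x_j\in R,\ y_j=1}(1-\varphi(x_j))_+\;+\;\alpha\sum_{x_j\in\bar T,\ y_j=-1}\varphi(x_j)_+$$
over polynomials $\varphi$ of degree at most $k$. The polynomial $p\ge\mathbf 1_{\{g=1\}}$ from (iii) shows that the minimum is at most $n\widehat{\mathrm{Risk}}_\alpha(g;R)+\alpha\sigma|S|$.

Threshold the minimizer at a uniform point of $(0,1)$. A positive is misclassified with probability at most $(1-\varphi)_+$, and a negative with probability at most $\varphi_+$. The discarded negatives cost at most $\alpha\sigma|S|$ in total. So the empirically best threshold gives a classifier $h$ with
$$\widehat{\mathrm{Risk}}_\alpha(h;R)\le\widehat{\mathrm{Risk}}_\alpha(g;R)+4\varepsilon\alpha\rho\,\lambda(R).$$
Polynomial threshold functions of degree $k$ have VC dimension at most $d^c$. Inequality (1) with additive error $\zeta$, together with (13), gives the claimed bound with constant probability.

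Repeat this $c\log(2/\delta)$ times. Use a fresh sample and (1) to select among the outputs and the two constant classifiers. ∎

### 4.6 One function for all costs

The last step splits and merges regions as in the branching programs of Mansour and McAllester (2002). Gibbs and Tibshirani (2025) give a related way of combining cost-sensitive classifiers.

*Proof of Lemma 1.* Put $\zeta=(\tau/d^{c_1})^{1/(1-\varepsilon/8)}$, so that $N\zeta=\tau$, and build the partition of Proposition 9.

Take costs $\alpha_1<\dots<\alpha_J$ whose log-odds are spaced by $\varepsilon$, with $\alpha_1\le\tau$ and $\alpha_J\ge1-\tau$. We need $J=O(\varepsilon^{-1}\log(1/\tau))$ of them. Apply Proposition 10 to every cell and every $\alpha_j$, with confidence parameter $\delta/(NJ)$. Summing over the cells, we obtain classifiers $h_j$ such that, for all linear $g$,
$$\mathrm{Risk}_{\alpha_j}(h_j)\le(1+O(\varepsilon))\,\mathrm{Risk}_{\alpha_j}(g)+O(\tau).\tag{14}$$

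Draw a fresh sample and set $f_0=0$. For $i=1,\dots,J$, partition the space according to the pair $(f_{i-1}(x),h_i(x))$. On each part, compute the empirical frequency $\widehat\eta$ of positives, taken as $0$ if the part contains no example. Define $f_i$ on that part as the number of costs $\alpha_j$ below $\widehat\eta$. Output $f=f_J$.

The classifier $\operatorname{sgn}(f_i-j+\frac12)$ predicts $1$ exactly on the parts with $\widehat\eta>\alpha_j$. It therefore minimizes the empirical $\alpha_j$-risk among all classifiers that are constant on the parts. These include $h_i$ and $\operatorname{sgn}(f_{i-1}-j+\frac12)$. By induction, for every $j$,
$$\widehat{\mathrm{Risk}}_{\alpha_j}(h_{f,\,j-1/2})\le\widehat{\mathrm{Risk}}_{\alpha_j}(h_j).$$
Given $h_1,\dots,h_J$, at most $(J+1)^{2J(J+1)}$ functions $f$ can arise. By (1), inequality (14) thus holds with $h_{f,\,j-1/2}$ in place of $h_j$.

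For $\alpha\in[\tau,1-\tau]$, take the $\alpha_j$ nearest in log-odds and set $\theta_\alpha=j-\frac12$. The ratios $\alpha/\alpha_j$ and $(1-\alpha)/(1-\alpha_j)$ lie in $[e^{-\varepsilon},e^\varepsilon]$, so the bound transfers to $\alpha$. For $\alpha<\tau$ set $\theta_\alpha=-\frac12$, and for $\alpha>1-\tau$ set $\theta_\alpha=J+\frac12$. These give constant classifiers of risk at most $\tau$.

Up to powers of $\log(1/\tau)$, the number of examples is at most
$$d^c\zeta^{-1-\varepsilon/4}\log(2/\delta)\le d^c\tau^{-1-\varepsilon/2}\log(2/\delta).$$
Dividing $\varepsilon$, $\tau$ and $\delta$ by a universal constant gives the lemma. ∎

## 5 Multilabel classification

Suppose that each example has labels $y_1,\dots,y_L$, with arbitrary dependence, and that every pair $(x,y_i)$ satisfies (N) or (M). Under (M), one assumption on the features covers all the labels. Learn $f_1,\dots,f_L$ by Lemma 1, each with confidence parameter $\delta/L$. We compete with classifiers that use a separate linear rule for each label.

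Macro-averaging evaluates $\Psi$ on each label and averages the results. Micro-averaging evaluates $\Psi$ once, at the averages $\overline{\mathrm{FP}}$ and $\overline{\mathrm{FN}}$ over the labels, with $P$ averaged as well.

**Theorem 11.** *With probability at least $1-\delta$, the following hold for every linear-fractional metric.*

1. *With one tuned threshold per label, the macro-averaged regret against linear rules is at most the average over the labels of the right-hand side of (3).*
2. *With a single tuned threshold shared by all labels, the micro-averaged metric satisfies (3), where $\Psi_{\rm lin}$ is its supremum over $L$-tuples of linear rules.*

*Proof.* With probability at least $1-\delta$, every $f_i$ satisfies (2). Averaging Theorem 2 gives the first claim. For the second, note that $\theta_\alpha$ does not depend on the label. Averaging (2) therefore gives the same inequality for $\alpha\overline{\mathrm{FP}}+(1-\alpha)\overline{\mathrm{FN}}$, with a shared threshold. The proof of Theorem 2 applies unchanged. ∎

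## 6 Summary

Learning one function and choosing the metric afterwards does not require a correct model of the class probability. If the negative class or the marginal is a mixture of boundedly many log-concave distributions, one efficiently learned function competes with all linear classifiers, at all costs, within a factor $1+\varepsilon$. Class imbalance then increases the sample size almost linearly and leaves the exponent of the dimension unchanged.

Our proof gives no usable bound on that exponent, and the learned function is not linear. It remains open whether a nearly optimal linear classifier can be found efficiently for each metric under (N), and whether discrete features admit a similar guarantee.
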